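# The Asymptotically Exact Sample Complexity of Learning Convex Combinations of Stochastic Rules

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Abe, Takeuchi and Warmuth learn convex combinations of $s$ stochastic rules with respect to the KL-divergence by mixing each hypothesis with the uniform rule. This 'Bayesian shift' bounds the log loss, but takes the hypothesis out of the class. We ask what the shift gains and what it loses. We show that it loses nothing, even in the leading constant. For every range size $K$ and accuracy $0<\epsilon<\ln K$, the sample complexity of robust learning as $s\to\infty$ is
$$(1+o(1))\,\frac{\ln s}{\mathrm{kl}(e^{\epsilon}/K\,\|\,1/K)},$$
where kl is the binary relative entropy, and a linear time algorithm attains it with shifted combinations as hypotheses. What the shift gains is exponential, since proper robust learning needs $\Omega(s/\epsilon)$ examples. We also determine the leading constant for every smooth convex loss as a minimum of mutual information, and evaluate it for p-concepts under the quadratic distance. Finally, when the target is itself a convex combination, we show that unlabeled examples suffice to remove the shift.

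**key words:** *PAC-learning, stochastic rules, convex aggregation, KL-divergence, quadratic distance, on-line learning*

## 1. Introduction

We study the problem of predicting almost as well as the best convex combination of $s$ given stochastic rules, each of which assigns to an instance a distribution over $K$ labels. Abe, Takeuchi and Warmuth [1] showed that this class is polynomially learnable with respect to the KL-divergence. Their result holds in the robust model, where nothing is assumed about the target. At accuracy $\epsilon$, their sample bounds grow like $s/\epsilon^2$, and their algorithm takes time of order $K^2s^4/\epsilon^3$ per example. Its hypotheses are *Bayesian shifts* $(1-\gamma)p+\gamma/K$ of convex combinations $p$, so it is not a proper learner.

The shift enters their work as a device for bounding the log loss, and it is natural to ask whether it is more than that. Could a learner do as well without it? Could a learner do better with a more elaborate kind of hypothesis? We answer both questions in the negative. The second requires the sample complexity together with its leading constant.

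For squared error, the optimal rate of convex aggregation is known up to constant factors, and corresponds to $\Theta(\epsilon^{-2}\ln s)$ examples when $s$ is large [14], [17]. For the log loss, the bounds that need no assumption on the components are at least linear in $s$. These include the bounds from universal portfolios [10] and Soft-Bayes [16], and the optimal bounds of Compton et al. [9] for mixture density estimation. Bounds logarithmic in $s$ are known with constants that depend on the ratios between components [11], [13]. For example, applying the exponentiated gradient analysis of Helmbold et al. [13] to shifted rules gives order $K^2\epsilon^{-4}\ln s$. Entropy methods [3], [19] apply to general classes, but they enumerate a cover and leave constant or logarithmic factors undetermined.

Sharp constants are known for competing on-line with the best *single* expert [8], [18]. To our knowledge they have not been obtained for convex combinations of arbitrary stochastic rules under either of the distances considered here.

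In Sect. 3 we show that an exponentiated gradient update, with a shift matched to its step size, learns robustly from
$$\frac{\ln s}{\mathrm{kl}(e^\epsilon/K\,\|\,1/K)}\tag{1}$$
examples, plus a confidence term independent of $s$. It takes time $O(s)$ per example. For small $\epsilon$, the quantity (1) is about $2(K-1)\epsilon^{-2}\ln s$.

In Sect. 4 we show that (1) is a sharp threshold. Given any fixed fraction fewer examples, every learner fails with probability tending to one, whatever hypotheses it uses. The same argument determines the minimax total loss in on-line prediction. For this class, these results also answer the questions in [1] about better sample bounds, faster algorithms and on-line algorithms.

In Sect. 5 we determine the leading constant for every smooth convex loss. For p-concepts ($K=2$) this gives an exact rate of exchange between the two distances. Accuracy $\epsilon$ in KL-divergence costs asymptotically as many examples as accuracy $(e^\epsilon-1)(3-e^\epsilon)/2$ in quadratic distance.

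In Sect. 6 we consider proper learning. For small $\epsilon$, large $s$ and fixed confidence, the sample complexities with respect to the KL-divergence are as follows.

| | non-proper | proper |
|---|---|---|
| non-robust | $\Theta(K\epsilon^{-2}\ln s)$ | $\Theta(K\epsilon^{-2}\ln s)$ |
| robust | $\Theta(K\epsilon^{-2}\ln s)$ | $\Omega(s/\epsilon)$ |

## 2. Preliminaries

Let $X$ be a finite domain, $Y$ a range of size $K\ge2$, and $\Pi$ the set of distributions over $Y$. None of our bounds depends on $|X|$. A *stochastic rule* $h$ assigns to each $x\in X$ a distribution $h(\cdot|x)\in\Pi$. The uniform rule is denoted by $u$, and the *$\gamma$-Bayesian shift* of $h$ is $h^{(\gamma)}=(1-\gamma)h+\gamma u$. We write $CL$ for the set of convex combinations of $s\ge2$ rules $p_1,\dots,p_s$, which are known to the learner.

Let $e_y\in\Pi$ be the point mass at $y$. The *log loss* of a prediction $v\in\Pi$ is $\ell(v,y)=-\ln v(y)$, and its *quadratic loss* is $\ell(v,y)=\|v-e_y\|_2^2$. For a distribution $P$ over $X\times Y$, put
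$$L_P(h)=E_P\,\ell(h(\cdot|x),y),\qquad \mathcal E_P(h)=L_P(h)-\min_{p\in CL}L_P(p).$$
If $P(x,y)=D(x)c(y|x)$, then $L_P(h)-L_P(c)$ is the KL-divergence $d_{KL}(c,h)$ or the quadratic distance $d_Q(c,h)$, according to the loss.

A *robust* learner receives independent examples from an arbitrary $P$, and must output $h$ with $\mathcal E_P(h)\le\epsilon$ with probability at least $1-\delta$. Nothing is required if the minimum above is infinite. A *non-robust* learner need only succeed when $c\in CL$. A learner is *proper* if its output lies in $CL$.

We let $m_\ell(s,K,\epsilon,\delta)$ be the least sample size for which a robust learner exists for every $X$ and every choice of $s$ rules. The learner may be randomized, non-proper and inefficient. For the two losses above we write $m_{KL}$ and $m_Q$.

Let $\mathrm{kl}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. For $0<\epsilon<\ln K$ define
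$$\theta=\frac{e^\epsilon}{K},\quad R(\epsilon)=\mathrm{kl}(\theta\,\|\,1/K),\quad \lambda=\ln\frac{(K-1)\theta}{1-\theta},\quad \gamma=1-\frac{1-e^{-\lambda}}{\lambda}.\tag{2}$$
Direct calculation gives
$$\ln\Big(1+\frac{e^\lambda-1}{K}\Big)=\lambda\theta-R(\epsilon),\qquad R'(\epsilon)=\lambda\theta.\tag{3}$$
Thus $R$ is convex and increases from $0$ to $\ln K$.

Since $\lambda=\epsilon+\ln\big(1+\frac{e^\epsilon-1}{K-e^\epsilon}\big)$, we have $\epsilon\le\lambda\le\epsilon/(1-\theta)$. Hence, if $\epsilon$ is bounded and $\ln K-\epsilon$ is bounded away from zero, then
$$\lambda=\Theta(\epsilon),\quad\gamma=\Theta(\epsilon),\quad R'(\epsilon)=\Theta(\epsilon/K),\quad R(\epsilon)=\Theta(\epsilon^2/K).\tag{4}$$
The same expression for $\lambda$ gives $R(\epsilon)=(1+O(\epsilon))\,\epsilon^2/(2(K-1))$ as $\epsilon\to0$, uniformly in $K$.

We call a sequence of triples $(s,K,\epsilon)$ *admissible* if it satisfies the two conditions for (4) and $\ln s/\ln(K+1/\epsilon)\to\infty$. The basic example has $K$ and $\epsilon$ fixed and $s\to\infty$.

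## 3. Efficient Learning with Respect to the KL-Divergence

Our algorithm is shown in Fig. 1. Its update is of the exponentiated gradient type [13], [15], and averaging the on-line hypotheses is a standard conversion [7]. The essential point is the relation between $\gamma$ and $\lambda$ in (2).

> **Algorithm 'MatchedShift'**
>
> Input: $\epsilon$, rules $p_1,\dots,p_s$, examples $(x_1,y_1),\dots,(x_m,y_m)$.
>
> 1. Compute $\lambda$ and $\gamma$ by (2). Set $w_i:=1$ for all $i$.
> 2. For $t=1,\dots,m$:
>    - Let $h_t$ be the $\gamma$-Bayesian shift of $\sum_iw_ip_i/\sum_iw_i$.
>    - For each $i$, set $w_i:=w_i\exp\Big(\dfrac{\lambda\,p_i(y_t|x_t)}{K\,h_t(y_t|x_t)}\Big)$.
> 3. Output $h=\frac1m\sum_th_t$.

**Fig. 1** The algorithm 'MatchedShift.'

**Theorem 3.1:** Let $0<\epsilon<\ln K$ and $\beta=1+\ln(K/\gamma)$. MatchedShift robustly learns $CL$ with respect to $d_{KL}$ whenever
$$m\ge\frac{\ln s+\lambda\theta\beta\ln(1/\delta)}{R(\epsilon)}.$$
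Its output is the $\gamma$-Bayesian shift of a member of $CL$. It uses $O(ms)$ arithmetic operations, exponentiations and evaluations of rules.

By (4), for $\epsilon\le1/2$ the bound is $O\big(K\epsilon^{-2}\ln s+\epsilon^{-1}\ln(K/\epsilon)\ln(1/\delta)\big)$.

**Proof of Theorem 3.1:** The claims about the output and the running time are immediate. For the sample bound we use three lemmas.

**Lemma 3.1:** For all $v\ge0$,
$$v\Big(\exp\frac{\lambda}{(1-\gamma)v+\gamma}-1\Big)\le e^\lambda-1.$$

**Proof of Lemma 3.1:** Assume $v>0$, put $a=e^\lambda-1$, and let
$$g(v)=\frac{\lambda}{\ln(1+a/v)}=\frac\lambda a\int_0^1v^{1-\tau}(v+a)^\tau\,d\tau .$$
Weighted geometric means are concave, so $g$ is concave. We have $g(1)=1$ and $g'(1)=(1-e^{-\lambda})/\lambda=1-\gamma$. Therefore $g(v)\le(1-\gamma)v+\gamma$, which rearranges to the claim. □

**Lemma 3.2:** For any sequence of examples and any $p\in CL$, the ratios $\rho_t=e^{-\epsilon}p(y_t|x_t)/h_t(y_t|x_t)$ satisfy
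$$\sum_{t=1}^m(\rho_t-1)\le\frac{\ln s-mR(\epsilon)}{\lambda\theta}.$$

**Proof of Lemma 3.2:** Let $\bar w_i$ be the normalized weights at the start of trial $t$, and let $v=K\sum_i\bar w_ip_i(y_t|x_t)$. Then $Kh_t(y_t|x_t)=(1-\gamma)v+\gamma$. Since $e^{az}\le1+z(e^a-1)$ for $z\in[0,1]$, the trial multiplies the total weight by at most
$$1+\frac vK\Big(\exp\frac{\lambda}{(1-\gamma)v+\gamma}-1\Big)\le1+\frac{e^\lambda-1}{K}=e^{\lambda\theta-R(\epsilon)},$$
where we used Lemma 3.1 and (3). No final weight exceeds the final total, so for each $i$,
$$\frac\lambda K\sum_t\frac{p_i(y_t|x_t)}{h_t(y_t|x_t)}\le\ln s+m(\lambda\theta-R(\epsilon)).$$
The left side is linear in $p_i$, so the inequality also holds for $p$. Now divide by $\lambda\theta$ and use $K\theta=e^\epsilon$. □

**Lemma 3.3:** If $0<\rho\le e^{\beta-1}$, then $e^{-(\rho-1)/\beta}\le1-(\ln\rho)/\beta$.

**Proof of Lemma 3.3:** We must show that $\psi(z)=(e^z-1)/\beta+\ln(1-z/\beta)$ is non-negative for $z\le\beta-1$. We have $\psi(0)=0$, and $\psi'(z)$ has the sign of $e^z(1-z/\beta)-1$. For $z\le0$ this is at most $e^z(1-z)-1\le0$. For $0\le z\le\beta-1$ it is at least $(1+z)(1-z/\beta)-1\ge0$. □

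Now let $p\in CL$ minimize $L_P$. We may assume that $L_P(p)<\infty$, so that almost surely $0<\rho_t\le K/\gamma=e^{\beta-1}$. Let $E_t$ denote expectation given the first $t-1$ examples, and put
$$a_t=E_t\ln\rho_t=\mathcal E_P(h_t)-\epsilon .$$
By Lemma 3.3, $E_te^{-(\rho_t-1)/\beta}\le1-a_t/\beta\le e^{-a_t/\beta}$. Hence $\exp\big(\sum_t(a_t-\rho_t+1)/\beta\big)$ has expectation at most one. By Markov's inequality and Lemma 3.2, with probability at least $1-\delta$,
$$\sum_ta_t\le\frac{\ln s-mR(\epsilon)}{\lambda\theta}+\beta\ln\frac1\delta\le0 .$$
Convexity of the log loss then gives $\mathcal E_P(h)\le\frac1m\sum_t\mathcal E_P(h_t)\le\epsilon$. **Q.E.D.**

The proof uses the range only through the inequality $p_i\le Ku$. It therefore also applies to mixtures of densities that are at most $K$ times a reference density $u$, with $p_i/(Ku)$ in place of $p_i(y|x)$. No lower bound on the densities is needed.

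## 4. Sample Complexity Lower Bounds

We now show that the leading term of Theorem 3.1 cannot be improved.

**Theorem 4.1:** Fix $\zeta\in(0,1)$ and an admissible sequence. There is $\kappa>0$ such that, for all sufficiently late triples $(s,K,\epsilon)$, there are $s$ rules and a finite family of distributions with the following property. If $P$ is drawn uniformly from the family, then the output $h$ of any learner using $m\le(1-\zeta)\ln s/R(\epsilon)$ examples satisfies, under the log loss,
$$\Pr[\mathcal E_P(h)\le\epsilon]\le s^{-\kappa}\qquad\text{and}\qquad E\,\mathcal E_P(h)>\epsilon .$$
Consequently, for every fixed $\delta\in(0,1)$,
$$m_{KL}(s,K,\epsilon,\delta)=(1+o(1))\frac{\ln s}{R(\epsilon)}.$$

As in the on-line lower bounds of [8], [18], the rules will cast random votes. We hide $k$ informative rules among them. This is enough for their average to be stable, but too few for a learner to benefit without locating one of them. We describe the construction in a general form, since it is used again in Sect. 5.

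A *source* is a triple of random variables $(J,U,V)$, where $J$ has finite range and $U,V\in Y$. We think of these as a context, a label and a vote. Let $W_{j,y}$ be the law of $V$ given $J=j$ and $U=y$, and let $r_j$ be its law given $J=j$. Values of probability zero are ignored. Put $\Lambda(j,y,v)=W_{j,y}(v)/r_j(v)$, and for $\nu>0$ define
$$b=\max_{j,y}\sum_vr_j(v)\Lambda(j,y,v)^2,\qquad I_\nu=\frac1\nu\ln E\sum_vr_J(v)\Lambda(J,U,v)^{1+\nu}.$$
As $\nu\to0$, $I_\nu$ tends to the conditional mutual information $I(U;V|J)$.

Given $k<s$, let $N=\lfloor(s-1)/k\rfloor$. An instance $x$ consists of a context $j$ and an array of votes $x_{a,i}\in Y$, for $1\le a\le k$ and $1\le i\le N$. The rule $p_{a,i}$ puts all its mass on $x_{a,i}$. The remaining rules, of which there is at least one, equal $u$.

Under the distribution $P_0$, the pair $(j,y)$ has the law of $(J,U)$, and the votes are then drawn independently from $r_j$. For $S\in\{1,\dots,N\}^k$, the distribution $P_S$ is the same, except that the $k$ votes $x_{a,S_a}$ are drawn from $W_{j,y}$. We write $E_0$ and $E_S$ for the corresponding expectations.

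**Lemma 4.1:** Let $S$ be uniform. Suppose an algorithm receives $m$ examples from $P_S$ and outputs a function $\phi:X\times Y\to[0,M]$. Then for all $\Delta,\nu>0$,
$$\Pr[E_0\phi-E_S\phi\ge\Delta]\le k\Big(\frac{M^2b^k\,e^{mI_\nu}}{\Delta^2N}\Big)^{\nu/(1+\nu)}.$$

**Proof of Lemma 4.1:** We first extract short lists of candidates from $\phi$, by an orthogonality argument familiar from statistical query lower bounds [4].

The density of $P_S$ with respect to $P_0$ is $f_S=\prod_a\Lambda(j,y,x_{a,S_a})$. Call $S$ and $S'$ *disjoint* if they differ in every coordinate. Conditioning on $(j,y)$ shows that $E_0f_S^2\le b^k$, and that $E_0f_Sf_{S'}=1$ for disjoint $S,S'$.

Let $\mathcal G=\{S':E_0\phi-E_{S'}\phi\ge\Delta\}$, and choose a maximal pairwise disjoint subfamily $S^1,\dots,S^n$ by a rule depending only on $\phi$. By the Cauchy–Schwarz inequality,
$$n\Delta\le E_0\Big[\phi\sum_{l=1}^n(1-f_{S^l})\Big]\le M\sqrt{nb^k}.$$
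Hence $n\le n_0:=M^2b^k/\Delta^2$. Put $A_a=\{S^1_a,\dots,S^n_a\}$. By maximality, $S\in\mathcal G$ implies that $S_a\in A_a$ for some $a$.

We bound the probability of each of these events by a change of measure, as in strong converses for channel coding [2]. Fix $a$, and let $Q$ be the experiment in which the vote $x_{a,S_a}$ is drawn from $r_j$ in every example, everything else being unchanged. Under $Q$ the index $S_a$ is independent of $\phi$, so $Q[S_a\in A_a]\le n_0/N$. The density $Z$ of the true experiment with respect to $Q$ is a product of $m$ values of $\Lambda$, and $E_QZ^{1+\nu}=e^{\nu mI_\nu}$. Hölder's inequality gives
$$\Pr[S_a\in A_a]\le\big(e^{mI_\nu}n_0/N\big)^{\nu/(1+\nu)}.$$
Summing over $a$ proves the lemma. □

**Proof of Theorem 4.1:** Let $\xi,\nu>0$ be small constants, and put
$$\Delta=\xi\epsilon,\qquad\epsilon'=\epsilon+5\Delta,\qquad\theta'=e^{\epsilon'}/K,\qquad k=\lceil K/\Delta\rceil .$$
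We take $\xi$ so small that $\Delta\le1/2$ and the triples $(s,K,\epsilon')$ are admissible. Let $J$ be constant and $U$ uniform. Let $V$ equal $U$ with probability $\theta'$, and be uniform over the other labels otherwise. Then $I(U;V)=R(\epsilon')$. Our family is $\{P_S\}$.

*The best combination.* The rule $(\sum_ap_{a,S_a}+Ku)/(k+K)$ belongs to $CL$. Under $P_S$ it gives the true label probability $(B+1)/(k+K)$, where $B$ is binomial with parameters $k$ and $\theta'$. Since $E[1/(B+1)]\le1/((k+1)\theta')$, Jensen's inequality gives
$$\min_{p\in CL}L_{P_S}(p)\le\ln\frac{k+K}{(k+1)\theta'}\le\ln K-\epsilon'+\Delta.\tag{5}$$

*The learner.* Put $\phi(x,y)=-\ln h^{(\Delta)}(y|x)$, so that we may take $M=\ln(K/\Delta)$. We have $E_S\phi\le L_{P_S}(h)+2\Delta$. Also $E_0\phi\ge\ln K$, because under $P_0$ the label is uniform and independent of $x$. Together with (5), these inequalities show that
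$$E_0\phi-E_S\phi<\Delta\quad\Longrightarrow\quad\mathcal E_{P_S}(h)>\epsilon+\Delta.\tag{6}$$

*The parameters of Lemma 4.1.* We have $b=1+(e^{\epsilon'}-1)^2/(K-1)$, so $b^k=O(1)$. By admissibility, $k$, $M$ and $1/\Delta$ are $s^{o(1)}$, and $N=s^{1-o(1)}$.

To bound $I_\nu$, compare the functions
$$g_\nu(z)=\frac{z^{1+\nu}-1-(1+\nu)(z-1)}{\nu},\qquad g_0(z)=z\ln z-z+1 .$$
Both vanish at $z=1$ along with their first derivatives, and $g_\nu''(z)=(1+\nu)z^\nu g_0''(z)$. Also $\Lambda\le e^{\epsilon'}$. Taking expectations with the vote independent of the label, so that $E\Lambda=1$, we obtain
$$I_\nu\le Eg_\nu(\Lambda)\le(1+\nu)e^{\nu\epsilon'}Eg_0(\Lambda)=(1+\nu)e^{\nu\epsilon'}R(\epsilon').$$
By (4), $R(\epsilon')\le(1+O(\xi))R(\epsilon)$. We can therefore fix $\xi$ and $\nu$ so that $mI_\nu\le(1-\zeta/2)\ln s$.

Lemma 4.1 now shows that the premise of (6) fails with probability at most $s^{-\kappa}$, for some $\kappa>0$. This proves the first claim. Since $u\in CL$, we always have $\mathcal E_{P_S}(h)\ge-\ln K$. The expected excess loss is therefore at least $\epsilon+\Delta-2s^{-\kappa}\ln K$, which eventually exceeds $\epsilon$.

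Finally, (4) gives $\lambda\theta\beta=O(1)$ and $R(\epsilon)=O(1)$, so Theorem 3.1 supplies the matching upper bound. **Q.E.D.**

In on-line prediction, the learner sees $x_t$, predicts a distribution, and then sees $y_t$. Its *regret* is its total log loss minus that of the best member of $CL$. Let $\mathrm{Reg}(s,K,T)$ be the least regret that can be guaranteed over $T$ trials, for every choice of $s$ rules and every sequence of examples.

**Corollary 4.1:** Suppose $\ln s<T\ln K$, and define $\epsilon$ by $R(\epsilon)=(\ln s)/T$. Then $\mathrm{Reg}(s,K,T)\le\epsilon T$, and the ratio of the two sides tends to one if the triples $(s,K,\epsilon)$ are admissible. In particular, if $K\ln s=o(T)$ and $\ln T=o(\ln s)$, then
$$\mathrm{Reg}(s,K,T)=(1+o(1))\sqrt{2(K-1)T\ln s}.$$

**Proof:** The upper bound follows from Lemma 3.2 and $\ln\rho\le\rho-1$. Suppose that some predictor guarantees regret $(1-\zeta)\epsilon T$, for a fixed $\zeta\in(0,1)$. Running it on a random sample and averaging its $T$ rules gives a learner with expected excess loss at most $(1-\zeta)\epsilon$. By convexity of $R$, we have $T\le(1-\zeta)\ln s/R((1-\zeta)\epsilon)$, which eventually contradicts Theorem 4.1. The last formula follows from the expansion of $R$ in Sect. 2. □

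## 5. The Quadratic Distance and Other Smooth Losses

Call a loss $\ell:\Pi\times Y\to[0,\infty)$ *smooth* if each $\ell(\cdot,y)$ is convex and continuously differentiable on $\Pi$, and $\ell(e_y,y)=0$. Put
$$H(q)=\min_{v\in\Pi}\sum_yq(y)\ell(v,y),\qquad\epsilon_{\max}=\max_{q\in\Pi}H(q).$$
For a source $(J,U,V)$, let $q_j$ be the law of $U$ given $J=j$. We define the *gain* of the source by
$$F=E\,H(q_J)-E\,\ell(W_{J,U},U).$$
It compares the best prediction from the context alone with the average of many informative votes. For $\epsilon\le\epsilon_{\max}$ let
$$R_\ell(\epsilon)=\inf\{I(U;V|J):F\ge\epsilon\}.$$

Sources with $V=U$ show that $R_\ell$ is finite, and constant sources show that it vanishes for $\epsilon\le0$. It is convex, since sources can be mixed by means of $J$. If each $\ell(\cdot,y)$ is $C$-Lipschitz in the $\ell_1$ norm, then Pinsker's inequality gives
$$F\le E[\ell(r_J,U)-\ell(W_{J,U},U)]\le C\sqrt{2I(U;V|J)}.\tag{7}$$
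Hence $R_\ell(\epsilon)\ge\epsilon^2/(2C^2)$ for $\epsilon>0$.

**Theorem 5.1:** Fix $K$, a smooth loss $\ell$, $\epsilon\in(0,\epsilon_{\max})$ and $\delta\in(0,1)$. As $s\to\infty$,
$$m_\ell(s,K,\epsilon,\delta)=(1+o(1))\frac{\ln s}{R_\ell(\epsilon)}.$$

**Proof:** Let $M=\max\ell$, and fix $\zeta\in(0,1)$.

*Upper bound.* Let $\eta$ be the slope of a supporting line of $R_\ell$ at $\epsilon$. Then $\eta>0$, and every source satisfies
$$\eta F-I(U;V|J)\le\eta\epsilon-R_\ell(\epsilon).\tag{8}$$
We use an implicit form of the exponentiated gradient update (cf. [15]), starting from weights $w_i=1$.

Given an instance $x$, let $\bar p\in\Pi$ be the weighted average of the $p_i(\cdot|x)$. For each $y$, let $v_y$ minimize $\eta\ell(v,y)+\mathrm{KL}(v\|\bar p)$ over $v\in\Pi$, and let $A_y$ be the minimum value.

For $q\in\Pi$, consider the source with constant context in which $U$ has law $q$, and $V$ has law $v_y$ given $U=y$. Since $\sum_yq(y)\mathrm{KL}(v_y\|\bar p)\ge I(U;V)$, inequality (8) gives
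$$\min_{v\in\Pi}\sum_yq(y)\big(\eta\ell(v,y)-A_y\big)\le\eta\epsilon-R_\ell(\epsilon).$$
By the minimax theorem there is a single prediction $v$ such that
$$\eta\ell(v,y)\le A_y+\eta\epsilon-R_\ell(\epsilon)\qquad\text{for all }y.\tag{9}$$
This choice, made for each $x$, defines the rule $h_t$ used in trial $t$.

On seeing $(x_t,y_t)$, let $\tilde\ell_t$ be the affine function tangent to $\ell(\cdot,y_t)$ at $v_{y_t}$. Multiply each $w_i$ by $\exp(-\eta\tilde\ell_t(p_i(\cdot|x_t)))$. By Jensen's inequality, the total weight is multiplied by at most
$$\sum_z\bar p(z)e^{-\eta\tilde\ell_t(e_z)}=\exp\Big(-\min_{v\in\Pi}\{\eta\tilde\ell_t(v)+\mathrm{KL}(v\|\bar p)\}\Big)=e^{-A_{y_t}}.$$
The first equality is the Gibbs variational formula. The second holds because replacing $\ell$ by its tangent preserves the optimality condition at $v_{y_t}$.

Comparing one weight with the total gives $\sum_tA_{y_t}\le\ln s+\eta\sum_t\tilde\ell_t(p_i(\cdot|x_t))$. This extends by linearity to every $p\in CL$. Using $\tilde\ell_t\le\ell(\cdot,y_t)$ and (9), we obtain
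$$\sum_{t=1}^m\big[\ell(h_t(\cdot|x_t),y_t)-\ell(p(\cdot|x_t),y_t)\big]\le m\epsilon+\frac{\ln s-mR_\ell(\epsilon)}{\eta}.$$
Take $p$ to minimize $L_P$, and let $h$ be the average of the $h_t$. By convexity and the Hoeffding–Azuma inequality, with probability at least $1-\delta$,
$$\mathcal E_P(h)\le\epsilon+\frac{\ln s-mR_\ell(\epsilon)}{\eta m}+M\sqrt{\frac{2\ln(1/\delta)}{m}}.$$
For $m\ge(1+\zeta)\ln s/R_\ell(\epsilon)$ and large $s$, this is at most $\epsilon$.

*Lower bound.* The convex function $R_\ell$ is continuous at $\epsilon$. We can therefore fix $\Delta>0$, a source with $F\ge\epsilon+2\Delta$, and $\nu>0$ such that $(1-\zeta)I_\nu<R_\ell(\epsilon)$. Use the construction of Sect. 4 with $k=\lceil KC^2/\Delta^2\rceil$.

Under $P_S$, the rule $\frac1k\sum_ap_{a,S_a}$ predicts the empirical distribution of $k$ independent draws from $W_{j,y}$. Its expected $\ell_1$ distance from $W_{j,y}$ is at most $\sqrt{K/k}$. Hence
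$$\min_{p\in CL}L_{P_S}(p)\le E\,H(q_J)-F+\Delta\le E\,H(q_J)-\epsilon-\Delta .$$
Put $\phi(x,y)=\ell(h(\cdot|x),y)$. Under $P_0$ the votes are independent of the label given the context, so $E_0\phi\ge E\,H(q_J)$. Thus $\mathcal E_{P_S}(h)\le\epsilon$ implies $E_0\phi-E_S\phi\ge\Delta$. By Lemma 4.1, the probability of this event tends to zero when $m\le(1-\zeta)\ln s/R_\ell(\epsilon)$. □

For p-concepts and the quadratic loss, the infimum can be evaluated.

**Theorem 5.2:** For fixed $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$, as $s\to\infty$,
$$m_Q(s,2,\epsilon,\delta)=(1+o(1))\,\frac{\ln s}{\mathrm{kl}\big(1-\tfrac12\sqrt{1-2\epsilon}\,\big\|\,\tfrac12\big)}.$$

The proof is in Appendix A. Equating the first argument of kl with that in (1) gives the rate of exchange stated in the Introduction.

For larger ranges the two distances behave differently. The quadratic loss satisfies (7) with $C=2$, so its coefficient of $\ln s$ is at most $8/\epsilon^2$ for every $K$. The coefficient for the KL-divergence grows linearly with $K$.

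## 6. Proper Learning

We return to the KL-divergence and consider hypotheses without a shift. When the target lies in $CL$, a hypothesis can be moved into $CL$ at a small additive cost.

**Theorem 6.1:** There is an algorithm which, given an everywhere positive rule $h$ and $T$ unlabeled examples from $D$, outputs $\hat p\in CL$ such that
$$E\,d_{KL}(c,\hat p)\le d_{KL}(c,h)+\frac{\ln s}{T}\qquad\text{for every }c\in CL .$$
It uses $O(TKs)$ operations.

**Proof:** We apply the iterative scaling update [5], [12] to one instance at a time, and use its usual potential argument. Start with $w_i=1$. In trial $t$ let $g_t=\sum_i\bar w_ip_i$, where the $\bar w_i$ are the normalized weights, and multiply $w_i$ by
$$\exp\sum_yp_i(y|x_t)\ln\frac{h(y|x_t)}{g_t(y|x_t)}.$$
Labels with $g_t(y|x_t)=0$ are omitted. Every $p_i$ vanishes on them, since the weights remain positive. By Jensen's inequality, the total weight is multiplied by at most
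$$\sum_i\bar w_i\sum_yp_i(y|x_t)\frac{h(y|x_t)}{g_t(y|x_t)}\le1 .$$
Every final weight is therefore at most $s$. Taking logarithms and averaging with the coefficients of $c$ gives
$$\sum_t\sum_yc(y|x_t)\ln\frac{h(y|x_t)}{g_t(y|x_t)}\le\ln s .$$
The rule $g_t$ does not depend on $x_t$, so the $t$-th term has expectation $E\,d_{KL}(c,g_t)-d_{KL}(c,h)$. Output $\hat p=\frac1T\sum_tg_t$ and use convexity. □

No such transformation is possible in the robust model, as part (b) of the next theorem shows.

**Theorem 6.2:** Fix $\delta\le1/3$, and let $\epsilon$ be below a sufficiently small absolute constant. The following hold with respect to $d_{KL}$.

(a) If $s\ge(K/\epsilon)^2$, the sample complexity is $\Theta(K\epsilon^{-2}\ln s)$ for robust non-proper learning, and for non-robust learning whether proper or not.

(b) Proper robust learning requires $\Omega(s/\epsilon)$ examples, even when $K=2$.

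**Proof:** (a) Theorem 3.1 gives the non-proper upper bounds. For the proper one, run MatchedShift with accuracy $\epsilon\delta/4$ and confidence parameter $\delta/2$. Then apply Theorem 6.1 with $T=\lceil4\ln s/(\epsilon\delta)\rceil$. If the first stage succeeds, Markov's inequality shows that the second fails with probability at most $\delta/2$. Appendix B proves the lower bound for non-robust non-proper learning, which implies the other two.

(b) Let $X=\{1,\dots,s\}$, and let $p_i$ predict the label 1 with certainty at $x=i$ and the label 0 elsewhere. Let the true label always be 1. The combination with coefficient vector $w$ has loss $-\sum_xD(x)\ln w_x$, so its excess loss is $\mathrm{KL}(D\|w)$. By Pinsker's inequality, a proper robust learner estimates an arbitrary distribution on $s$ points to within variation distance $\tau=\sqrt{\epsilon/2}$. For small $\tau$, doing so with probability $2/3$ is known to require $\Omega(s/\tau^2)$ examples (see [6]). □

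## 7. Concluding Remarks

We have determined the leading term of the robust sample complexity of convex combinations, and shown that for the KL-divergence a Bayesian shift attains it. Several questions remain. First, what is the leading constant in the non-robust model, where we have found only the order of growth? Second, does $R_\ell$ have a closed form for the quadratic loss when $K>2$? Third, what is the constant when $s$ is only polynomial in $K/\epsilon$? Finally, the marginal distribution of the instances in Sect. 4 depends on the hidden rules. Does the constant decrease when the learner knows this marginal?

## Appendix A: Proof of Theorem 5.2

Let $G(z)=\mathrm{kl}(\frac{1+z}2\|\frac12)$ for $|z|\le1$. This function is even, and $G''(z)=1/(1-z^2)$. Define $\Phi(\epsilon)=G(1-\sqrt{1-2\epsilon})$ for $0\le\epsilon\le1/2$, and $\Phi(\epsilon)=0$ for $\epsilon<0$. Then $\Phi$ is convex and non-decreasing, and $\Phi(d-d^2/2)=G(d)$ for $d\in[0,1]$. By Theorem 5.1 it suffices to show that $R_\ell=\Phi$.

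If $U$ is uniform and $V$ is obtained by flipping $U$ with probability $(1-d)/2$, then $F=d-d^2/2$ and $I(U;V)=G(d)$. Hence $R_\ell\le\Phi$.

For the converse, Jensen's inequality reduces the problem to showing $I(U;V)\ge\Phi(F)$ for sources with constant context. Put
$$q=\Pr[U=1],\qquad a_y=\Pr[V\ne y\mid U=y],\qquad d=1-a_0-a_1,\qquad\tau=4q(1-q).$$
By the Cauchy–Schwarz inequality, $qa_1^2+(1-q)a_0^2\ge q(1-q)(a_0+a_1)^2$. Therefore
$$F=2q(1-q)-2qa_1^2-2(1-q)a_0^2\le\tau(d-d^2/2).\tag{A·1}$$
We may assume that $\tau,d>0$, since otherwise $F\le0$.

Let $z_0=2a_0-1$, $z_1=1-2a_1$ and $\bar z=qz_1+(1-q)z_0$, so that $z_1-z_0=2d$. Taylor's formula gives
$$I(U;V)=qG(z_1)+(1-q)G(z_0)-G(\bar z)=\int_{z_0}^{z_1}G''(z)\,\omega(z)\,dz,$$
where $\omega$ is the tent function that vanishes at $z_0$ and $z_1$ and has height $\tau d/2$ at $\bar z$.

For $0<t<1$, the set on which $\omega>(1-t)\tau d/2$ is an interval of length $2dt$. Since $G''$ increases with $|z|$, its integral over this interval is at least its integral over $[-dt,dt]$, which is $2G'(dt)$. Integrating over the levels gives
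$$I(U;V)\ge\frac{\tau d}2\int_0^12G'(td)\,\mathrm dt=\tau G(d).$$
Finally, $\tau G(d)=\tau\Phi(d-d^2/2)\ge\Phi(\tau(d-d^2/2))\ge\Phi(F)$, by convexity and (A·1). □

## Appendix B: The Lower Bound in the Non-Robust Model

Let $\epsilon\le1/105$ and $s\ge(K/\epsilon)^2$. Put $k=\lfloor K/(105\epsilon)\rfloor$, $\mu=k/K\ge1$ and $N=\lfloor(s-1)/k\rfloor\ge4\sqrt s$. We use the rules $p_{a,i}$ of Sect. 4, now with all votes independent and uniform. The targets are $c_S=\frac1k\sum_ap_{a,S_a}\in CL$, with $S$ uniform.

Let $d_H(c,h)=E_D\sum_y(\sqrt{c(y|x)}-\sqrt{h(y|x)})^2$. Recall that $d_H\le d_{KL}$, and that $\sqrt{d_H}$ satisfies the triangle inequality.

Suppose $S$ and $S'$ differ in at least $k/2$ coordinates. Fix $y$, and put
$$A=k\,(c_S-c_{S'})(y|x),\qquad B=k\,(c_S+c_{S'})(y|x).$$
Then $A$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$, and its variance satisfies $\sigma^2\ge k(K-1)/K^2\ge\mu/2$. Hence $EA^4\le\sigma^2+3\sigma^4\le5\sigma^4$. Also $EB^2\le4(\mu^2+\mu)\le8\mu^2$. With the convention $0/0=0$, two applications of the Cauchy–Schwarz inequality give
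$$\sigma^4\le E[A^2/B]\;E[A^2B]\le E[A^2/B]\,\sqrt{40}\,\sigma^2\mu .$$
Thus $E[A^2/B]\ge1/13$. Since $(\sqrt a-\sqrt b)^2\ge(a-b)^2/(2(a+b))$, summing over $y$ yields
$$d_H(c_S,c_{S'})\ge\frac{K}{26k}>4\epsilon .$$

Consequently, any two targets within KL-divergence $\epsilon$ of the same hypothesis differ in fewer than $k/2$ coordinates. Each hypothesis therefore succeeds for at most a fraction $2^kN^{-k/2}$ of the targets.

On the other hand, the mutual information between $S$ and a sample of size $m$ is at most
$$m\,d_{KL}(c_S,u)\le m\,E_D\sum_yK\big(c_S(y|x)-1/K\big)^2=\frac{m(K-1)}k .$$
Fano's inequality now gives
$$1-\delta\le\frac{m(K-1)/k+\ln2}{(k/2)\ln(N/4)}.$$
Hence $m=\Omega(k^2K^{-1}\ln s)=\Omega(K\epsilon^{-2}\ln s)$. □
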